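# Complete Approximate Reasoning about General Conditional Independence with Missing Data: Six Rules Suffice under Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

When data are missing, Link requires a conditional independence statement to hold only for fully observed conditioning events. His axiomatization covers saturated statements. For general statements over complete data, implication has no finite Horn axiomatization and is undecidable. This article treats general statements with missing data, over finite domains.

The defect of a statement is its conditional mutual information, restricted to fully observed conditioning events. An implication is *stable* if the defect of the conclusion is at most a constant times that of the premises, whatever the domains. Assume positivity: for a fixed 0 < ρ < 1, every variable is observed with probability at least ρ, given all the others. We prove that six Horn rules are then sound and complete for stable implication. The same rules are complete for exact implication once two kinds of missing entries are distinguished, and the sets closed under them are precisely the independence structures of such models.

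If positivity is assumed only for a set R of variables, replacing one rule by a schema gives a complete calculus. On saturated statements this calculus coincides with Link's S-3 characterization. Derivability is PSPACE-complete, and decidable in time exponential only in the size of R and of the conclusion's conditioning set. The results do not cover ρ = 1, or exact implication with a single kind of missing entry.

**Keywords:** Approximate implication, Axiomatization, Complexity, Conditional independence, Missing data, Mutual information, S-3 logic

## 1 Introduction

A conditional independence (CI) statement I(Y,Z | X) says that the sets Y and Z of random variables are independent once X is known. Such statements underlie graphical models, and Pearl and Paz hoped that a few inference rules would generate all implications between them [2]. Studený showed that no finite set of Horn rules does so [3]. Li [4] and Kühne and Yashfe [5] showed that implication is undecidable. Finite axiomatizations exist for fragments, notably for saturated statements, which mention every variable [6], and for marginal statements, in which X is empty [7].

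Link [1] brought missing data into this theory. A missing entry is recorded by a *zero marker* ζ, and independence is required only for those events of X that contain no zero. He axiomatized saturated statements in the presence of a set of zero-free variables. He also identified their implication problem with a fragment of the approximation logic S-3 [8], and showed that this correspondence does not extend to general statements.

We ask what reasoning about general statements is sound when data are missing. Two issues arise, which the following examples illustrate.

**Example 1** A study records t(reatment), i(ncome) and r(egion), and the region may be missing. Let Σ consist of I(t,i | ∅), I(t,r | ∅) and I(t,i | r), and let φ be I(t,ir | ∅). For every observed region **r**, the premises give P(**t**,**i**,**r**) = P(**t**)P(**i**,**r**). Subtracting these equations from P(**t**,**i**) = P(**t**)P(**i**) gives the same equation for ζ. So Σ implies φ. ∎

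The first issue is that this argument needs all missing entries to be of one kind. Distinguishing structural from sampling zeros is left for future research in [1].

**Example 2** Let t and i be independent fair bits. With probability 1−ε, independently of them, let r = 1. Otherwise let r be ζ if t = i, and a second marker ζ′ if t ≠ i. Then Σ holds and φ fails. ∎

The second issue is that independence is seldom exact. Kenig and Suciu [9] therefore ask whether the mutual information of a conclusion is bounded by a constant multiple of that of the premises.

**Example 3** In Example 2, record ζ′ as the value 1, so that only one marker occurs. The two marginal premises still hold. Given r = 1, the mutual information of t and i is O(ε²). The mutual information of t and ir is at least (ε/2) ln 2. Hence the implication of Example 1 amplifies errors by an unbounded factor. ∎

We prove that the two issues always coincide, and we determine all inferences that are immune to them.

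**Organization.** Section 2 summarizes the results and earlier work, and Section 3 gives the definitions. Section 4 proves the main theorem. Section 5 derives the finite axiomatization, constructs perfect models, and recovers S-3 logic. Section 6 settles the complexity, and Section 7 concludes.

## 2 Contribution

We control uncertainty by a set R of *reliable* variables. Each of them is observed with probability at least ρ, conditionally on all other variables. Zero-free variables are the case ρ = 1. We fix any ρ with 0 < ρ < 1, however close to 1.

The first contribution is that the conditions in Table 1 are equivalent, for arbitrary CI statements over finite domains and for every R (Theorem 1). In particular, they do not depend on ρ.

| | Condition |
|---|---|
| 1 | φ is derivable from Σ in the calculus 𝔄(R) |
| 2 | errors grow by at most an explicit factor, for any domains and any number of markers |
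| 3 | errors grow by at most some finite factor, for models with one marker |
| 4 | Σ implies φ exactly, for models with two markers |
| 5 | a connectivity condition holds in certain graphs of conditioning sets |

*Table 1: Characterizations of stable implication*

The second contribution concerns positivity, the case in which every variable is reliable. Here six Horn rules suffice (Theorem 2). They are Geiger and Pearl's rules for saturated statements together with Geiger, Paz and Pearl's rules for marginal statements, now applied to all statements. Moreover, every set closed under these rules is exactly the set of statements satisfied by some strictly positive two-marker model (Theorem 3). A characterization of the kind sought by Pearl and Paz therefore holds for two-marker models at every ρ < 1, although none exists at ρ = 1.

The third contribution relates the calculi to [1]. They form a hierarchy of sound approximations to classical reasoning, which on saturated statements is Link's hierarchy (Corollary 2).

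The fourth contribution is algorithmic. The conditions of Table 1 are PSPACE-complete to decide. They are fixed-parameter tractable in |X ∪ R|, where X is the conditioning set of the conclusion (Theorem 4).

**Earlier work.** The axiomatizations in [1, 13, 14] concern saturated statements. Possible and certain marginal independence is studied in [15], and a decidability result for relational join dependencies with nulls appears in [16]. Statements with zeros are a form of context-specific independence [17].

For complete data, linear error bounds are known for saturated, marginal and recursive premises, and fail for some valid implications [9, 10]. Recent preprints show that linear information inequalities [11] and optimal error factors [12] are undecidable. We know of no earlier complete calculus for approximate implication between unrestricted CI statements.

Our proofs borrow several ideas. Recursive splitting and counterexamples with a single top-order interaction come from [7], and products of counterexamples from [6]. Graphs on conditioning sets were used for relational dependencies by Sagiv and Walecka [18]. We prescribe a distribution through Möbius coordinates as in [19, 20]. Comparing relative entropy with Hellinger distance by truncation is standard in statistics; see [21].

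## 3 Preliminaries

Let S be a set of n random variables. Juxtaposition of sets denotes union.

### 3.1 Zeros and reliable random variables

A *model* gives each variable a finite domain, divided into *values* and *zeros*, and specifies a distribution P on the product of the domains. It is a *one-marker* or *two-marker* model if each domain has at most one or at most two zeros, respectively. The models of [1] are the one-marker models.

An *event* of X ⊆ S assigns a domain element to every variable in X. It is *total* if it contains no zero. The restriction of an event x to T is $x_T$.

**Definition 1** Let R ⊆ S and 0 < ρ < 1. A model is an *(R,ρ)-model* if

$$P(v\text{ is total},\,e)\ \ge\ \rho\,P(e)$$

for every v ∈ R and every event e of S − {v}.

Summing this inequality over events, one variable at a time, gives

$$P(U\text{ is total},\,e)\ \ge\ \rho^{|R|}P(e) \tag{1}$$

whenever U ⊆ R and e is an event of a set disjoint from U.

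### 3.2 Conditional independence and its defect

A *CI statement* is an expression I(Y,Z | X) with pairwise disjoint X, Y, Z ⊆ S. It is *saturated* if XYZ = S. As in [1], a model *satisfies* it if

$$P(x,y,z)P(x)=P(x,y)P(x,z)$$

for every total event x of X and all events y of Y and z of Z. The events y and z may contain zeros, and different zeros count as different elements.

Write MI(Y;Z | x) for the mutual information of Y and Z under P(· | x), in natural logarithms. Conditioning events of probability zero are omitted from all sums.

**Definition 2** The *defect* of I(Y,Z | X) in a model is

$$d(Y,Z\mid X)=\sum_{x\text{ total}}P(x)\,\mathrm{MI}(Y;Z\mid x).$$

For a set Σ of statements, d(Σ) is the sum of their defects. We say that Σ *stably implies* φ, relative to R and ρ, if there is a finite λ such that d(φ) ≤ λ d(Σ) in every one-marker (R,ρ)-model.

A statement holds if and only if its defect is zero. Without zeros, the defect is the usual conditional mutual information.

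### 3.3 Inference rules

| Rule | Premises | Conclusion |
|---|---|---|
| trivial independence (𝒯) | none | I(Y,∅ ∣ X) |
| symmetry (𝒮) | I(Y,Z ∣ X) | I(Z,Y ∣ X) |
| decomposition (𝒟) | I(Y,ZW ∣ X) | I(Y,Z ∣ X) |
| weak union (𝒲) | I(Y,ZW ∣ X) | I(Y,Z ∣ XW) |
| exchange (ℰ) | I(YZ,W ∣ X), I(Y,Z ∣ X) | I(Y,ZW ∣ X) |
| weak contraction (𝒞) | I(YZ,W ∣ X), I(Y,Z ∣ XW) | I(Y,ZW ∣ X) |

*Table 2: The system 𝔅*

For an arbitrary set R we use a schema in place of (𝒞).

**Path rule (𝒫).** Let $X=T_0,T_1,\dots,T_L$ be subsets of XR − YZ, with L ≥ 0, such that any two consecutive sets are comparable under inclusion. From

$$I(YZ,\ T_{j-1}\triangle T_j\mid T_{j-1}\cap T_j)\quad(1\le j\le L)\qquad\text{and}\qquad I(Y,Z\mid T_L)$$

infer I(Y,Z | X).

The calculus 𝔄(R) consists of (𝒯), (𝒮), (𝒟), (𝒲), (ℰ) and (𝒫). We write $\Sigma\vdash_R\varphi$ for derivability in it.

## 4 An axiomatization of general CI statements under controlled uncertainty

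We first bound the error that each rule can introduce. We then give a graph condition under which a derivation exists. When the condition fails, we construct counterexamples.

### 4.1 Soundness

**Lemma 1** *In every model, the defect of the conclusion of (𝒯), (𝒮), (𝒟), (𝒲) or (ℰ) is at most the sum of the defects of the premises.*

**Proof** The first two cases are immediate. For a total event x, the chain rule gives

$$\mathrm{MI}(Y;ZW\mid x)=\mathrm{MI}(Y;Z\mid x)+\mathrm{MI}(Y;W\mid Z,x).$$

The last term lies between 0 and MI(YZ;W | x). This proves the claim for (𝒟) and (ℰ). For (𝒲), extend the sum over total events of W to all events of W. This gives

$$d(Y,Z\mid XW)\le\sum_{x\text{ total}}P(x)\,\mathrm{MI}(Y;Z\mid W,x)\le d(Y,ZW\mid X).\qquad\blacksquare$$

The path rule needs a different argument. Its premises average over different sets of outcomes, so entropy terms do not cancel. Instead we control small deviations by Hellinger distance and large ones by the tails of a log-likelihood ratio. Put

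$$\kappa(p,q)=p\ln(p/q)-p+q,\qquad h(p,q)=(\sqrt p-\sqrt q)^2,$$

and write $u_+=\max(u,0)$. Terms with the factor p = 0 are zero. Below, q = 0 occurs only together with p = 0. Summing κ over the entries of two distributions gives their relative entropy.

**Lemma 2** *For p ≥ 0, q > 0 and N ≥ 1:*

(a) $h(p,q)\le\kappa(p,q)\le(p-q)^2/q$;

(b) $p\,(|\ln(p/q)|-1)_+\le\kappa(p,q)$;

(c) $\kappa(p,q)\le 5N\,h(p,q)+p\,(\ln(p/q)-N)_+$.

**Proof** The case p = 0 is clear. Otherwise let $s=\sqrt{p/q}$, so that κ/q = 2s² ln s − s² + 1 and h/q = (s−1)².

For (a), use ln s ≥ 1 − 1/s for the first inequality and ln(p/q) ≤ p/q − 1 for the second.

For (b) with p ≥ q, note that κ ≥ 0 and κ ≥ p(ln(p/q) − 1). If p < q, put u = ln(q/p). Then $\kappa=p(e^u-1-u)\ge pu^2/2\ge p(u-1)_+$.

For (c), the inequality ln s ≤ s − 1 gives κ ≤ (2s+1)h, which settles the case s ≤ 2. If s ≥ 2, then p ≤ 4h and

$$\kappa\le p\ln(p/q)\le Np+p(\ln(p/q)-N)_+.\qquad\blacksquare$$

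**Lemma 3** *If every premise of an instance of (𝒫) has defect at most δ in an (R,ρ)-model, then*

$$d(Y,Z\mid X)\le 6(3L+1)^3\rho^{-|R|}\,\delta .$$

**Proof** Let M = XR − YZ and N = 3L+1. Let m range over the total events of M, and o = (y,z) over all events of YZ. For each m we define distributions $q_0,\dots,q_N$ of o as follows.

- Start with $q_0=P(o\mid m_{T_0})$ and move the conditioning set along the path, reaching $P(o\mid m_{T_L})$ in L steps.
- In one step, pass to $P(y\mid m_{T_L})\,P(z\mid m_{T_L})$.
- In L steps, move the conditioning set of the first factor back to $T_0$. In L more steps, do the same for the second factor.

Thus $q_0=P(o\mid x)$ and $q_N=P(y\mid x)P(z\mid x)$, where $x=m_X$. All $q_j$ are positive wherever P(m,o) > 0. We claim that every step satisfies

$$\sum_m P(m)\sum_o h(q_{j-1},q_j)\le\delta,\qquad
\sum_{m,o}P(m,o)\Big(\Big|\ln\frac{q_{j-1}}{q_j}\Big|-1\Big)_+\le\delta. \tag{2}$$

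Consider a step that changes a factor between $P(u\mid m_T)$ and $P(u\mid m_{T'})$, in either direction. Here T′ ⊆ T are consecutive sets of the path, and u is an event of U ∈ {YZ, Y, Z}. The other factor, if there is one, sums to 1 in the first expression of (2) and cancels in the second.

What remains depends on m only through the total event $t=m_T$. Summing P(m), or P(m,u), over the total events m that extend t gives at most P(t), or P(t,u). By Lemma 2(a) and (b), both expressions are therefore at most

$$\sum_{t\text{ total}}P(t)\sum_u\kappa\big(P(u\mid t),P(u\mid t_{T'})\big).$$

Extend this sum to all events t that are total on T′. The result is d(U, T−T′ | T′), which is at most δ by Lemma 1. For the middle step, the same argument bounds both expressions by $d(Y,Z\mid T_L)\le\delta$. This proves (2).

The Cauchy–Schwarz and triangle inequalities give

$$h(q_0,q_N)\le N\sum_j h(q_{j-1},q_j),\qquad
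\Big(\ln\frac{q_0}{q_N}-N\Big)_+\le\sum_j\Big(\Big|\ln\frac{q_{j-1}}{q_j}\Big|-1\Big)_+ .$$

The left-hand sides depend only on (x,o), and M − X ⊆ R. So (1) and (2) yield

$$\sum_{x\text{ total}}P(x)\sum_o h(q_0,q_N)\le\frac{N^2\delta}{\rho^{|R|}},\qquad
\sum_{x\text{ total},\,o}P(x,o)\Big(\ln\frac{q_0}{q_N}-N\Big)_+\le\frac{N\delta}{\rho^{|R|}}.$$

Finally, $d(Y,Z\mid X)=\sum_{x\text{ total}}P(x)\sum_o\kappa(q_0,q_N)$. Lemma 2(c) bounds this by $(5N^3+N)\rho^{-|R|}\delta$. ∎

### 4.2 The graph of conditioning sets

Fix Σ, R and φ = I(Y,Z | X). In the next definition, statements of Σ are read in both orientations.

**Definition 3** Let O ⊆ YZ. The undirected graph $G_O$ has the subsets of XR − O as its vertices. A statement I(A,B | C) of Σ *applies at* a vertex T if C ⊆ T and TO ⊆ ABC. In that case O ⊆ AB, and:

- if O ⊆ A, we join T and T − B by an edge;
- if O meets both A and B, we *mark* T.

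The set O is *separable* if the connected component of X in $G_O$ contains a marked vertex.

**Example 4** Let Σ consist of I(yz,u | v), I(yz,v | ∅), I(yz,u | ∅) and I(y,z | u), and let O = {y,z}. For X = {u,v}, the path {u,v}, {v}, ∅, {u} ends in a marked vertex, whatever R is. For X = ∅, the set O is separable exactly when u ∈ R.

In Example 1, the set {t,i,r} is not separable. Its graph has the single vertex ∅, and no premise applies there. ∎

**Lemma 4** *Suppose that every O ⊆ YZ that meets both Y and Z is separable. Then $\Sigma\vdash_R\varphi$, and every (R,ρ)-model satisfies*

$$d(\varphi)\le 324\,|YZ|\,8^{|XR|}\rho^{-|R|}\,d(\Sigma). \tag{3}$$

**Proof** Let I(A,B | C) apply at T. If O ⊆ A, then symmetry, weak union and decomposition derive I(O, T∩B | T−B). If O meets both sides, they derive I(O∩A, O∩B | T). By Lemma 1, neither derivation increases the defect.

Suppose that O is separable. A shortest path from X to a marked vertex has length $L<2^{|XR|}$. Applying (𝒫) to it derives I(O₁,O₂ | X) for a partition of O into two nonempty sets. By Lemma 3, this statement has defect at most

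$$\beta=162\cdot8^{|XR|}\rho^{-|R|}\,d(\Sigma).$$

We show by induction on nonempty O ⊆ YZ that I(O∩Y, O∩Z | X) is derivable and has defect at most 2(|O|−1)β. If O misses Y or Z, the statement is trivial.

Otherwise take the partition above, and put $Y_i=O_i\cap Y$ and $Z_i=O_i\cap Z$. We suppress the conditioning set X and the uses of symmetry and decomposition. Three applications of (ℰ) give

$$\begin{aligned}
I(Y_1Z_1,Y_2Z_2),\ I(Y_1,Z_1)&\ \vdash\ I(Y_1,Z_1Y_2Z_2),\\
I(Y_2Z_2,Z_1),\ I(Y_2,Z_2)&\ \vdash\ I(Y_2,Z_1Z_2),\\
I(Z_1Z_2Y_2,Y_1),\ I(Z_1Z_2,Y_2)&\ \vdash\ I(Z_1Z_2,Y_1Y_2).
\end{aligned}$$

This derivation uses I(O₁,O₂ | X) twice and each induction hypothesis once. The final defect is therefore at most

$$2\beta+2(|O_1|-1)\beta+2(|O_2|-1)\beta=2(|O|-1)\beta.$$

Taking O = YZ proves the lemma. ∎

### 4.3 Special probability models

**Lemma 5** *Let O ⊆ YZ meet both Y and Z, suppose that O is not separable, and put ℓ = |O|.*

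(a) *Some two-marker (R,ρ)-model satisfies Σ and violates φ.*

(b) *There is a constant c′ > 0 such that, for all small ε > 0, some (R,ρ)-model with all domains equal to {1,ζ} satisfies*

$$d(\varphi)\ge c'\varepsilon^{\ell},\qquad d(\sigma)\le2^{\ell+1}\varepsilon^{\ell+1}\quad\text{for all }\sigma\in\Sigma .$$

*In both models, each domain has the single value 1 and at least one zero. If R = S, both models are strictly positive.*

**Proof** *The construction.* Let M = XR − O, and let 𝒦 be the component of X in $G_O$. Variables outside MO have domain {1,ζ} and equal ζ with probability one. None of them belongs to R.

Fix θ with ρ < θ < 1. Let π be the product distribution on $\{1,\zeta\}^M$ under which each variable is 1 with probability θ. Write T = 1 for the event that all variables of T equal 1.

For any U ⊆ M, the indicators of the events T = 1 with T ⊆ U form a basis of the real functions on $\{1,\zeta\}^U$. Hence such a function is determined by its conditional means on these events, and these means can be prescribed freely. Choose g on $\{1,\zeta\}^M$ with

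$$E_\pi[g\mid T=1]=\begin{cases}1&\text{if }T\in\mathcal K,\\0&\text{otherwise.}\end{cases}$$

Let 0 < ε ≤ (1−θ)/2. Give each v ∈ O a distribution $\mu_v$ and a function $\chi_v$ as follows.

| | domain | $\mu_v$ | $\chi_v$ |
|---|---|---|---|
| for (a) | (1, ζ, ζ′) | (1−2ε, ε, ε) | (0, 1, −1) |
| for (b) | (1, ζ) | (1−ε, ε) | (−1, 1) |

Let μ and χ be the products of these over O. Define

$$P_0(m,o)=\pi(m)\mu(o),\qquad P(m,o)=\pi(m)\big(\mu(o)+c\,\varepsilon^\ell g(m)\chi(o)\big).$$

Here c > 0 is independent of ε, and so small that γ = c·max|g| satisfies θ(1−γ)/(1+γ) ≥ ρ. In particular, γ < 1.

Since $\varepsilon^\ell|\chi|\le\mu$, we have |P − P₀| ≤ γP₀. Each $\chi_v$ sums to zero, so P is a distribution, and it is strictly positive on MO. Under P₀ the variables of MO are independent, and each is total with probability at least θ. The choice of γ thus makes P an (R,ρ)-model.

*The conclusion.* Since X ∈ 𝒦, the distribution of O given X = 1 is $\mu+c\varepsilon^\ell\chi$. Its marginals on the proper subsets O∩Y and O∩Z agree with those of μ. Apply decomposition, and keep only the term in which all of O equals ζ. This gives

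$$d(\varphi)\ge\theta^{|X|}\,\kappa(1+c,1)\,\varepsilon^\ell>0 .$$

*The premises.* Let σ = I(A,B | C) belong to Σ. If C ⊄ MO, no total event of C has positive probability, so σ holds. If O ⊄ ABC, summing out a variable of O removes the perturbation, so σ holds again. Assume from now on that C ⊆ MO and O ⊆ ABC.

Case 1: C ⊆ M. Let a and b range over the events of A∩M and B∩M. Given C = 1, the non-constant variables of AB have the distribution

$$\pi(a)\,\pi(b)\big(\mu(o)+c\,\varepsilon^\ell\,\bar g(a,b)\chi(o)\big),\qquad \bar g(a,b)=E_\pi[g\mid C=1,a,b].$$

For A′ ⊆ A∩M and B′ ⊆ B∩M, the statement σ applies at CA′B′. The mean of $\bar g$ given A′B′ = 1 is 1 if CA′B′ ∈ 𝒦, and 0 otherwise.

If O meets both A and B, all these vertices are marked, so none lies in 𝒦. Then $\bar g=0$, and σ holds.

Otherwise we may assume O ⊆ A. Then CA′B′ and CA′ lie in the same component. So $\bar g$ and its π-average over b have the same conditional mean on every event A′B′ = 1, and the two functions are equal. Thus $\bar g$ does not depend on b, and σ holds.

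Case 2: C meets O. In model (a), χ vanishes whenever C is total. So P = P₀ on those outcomes, and σ holds.

In model (b), the distribution P₀(· | C=1) is a product. Hence MI(A;B | C=1) is at most the relative entropy D of P(· | C=1) with respect to it. Summing over the outcomes ω with C = 1, we have

$$\sum_\omega\kappa(P(\omega),P_0(\omega))=P(C=1)\,D+\kappa\big(P(C=1),P_0(C=1)\big)\ge d(\sigma).$$

In these outcomes some variable of O equals 1, so $\mu(o)\ge\varepsilon^{\ell-1}/2$. Lemma 2(a) now gives

$$d(\sigma)\le\sum_\omega\frac{(P(\omega)-P_0(\omega))^2}{P_0(\omega)}\le2^\ell\,\frac{\gamma^2\varepsilon^{2\ell}}{\varepsilon^{\ell-1}/2}\le2^{\ell+1}\varepsilon^{\ell+1}.\qquad\blacksquare$$

### 4.4 Completeness

**Theorem 1** *Let R ⊆ S and 0 < ρ < 1. For every set Σ of CI statements over S and every φ = I(Y,Z | X), the following are equivalent:*

1. *$\Sigma\vdash_R\varphi$.*
2. *Inequality (3) holds in every (R,ρ)-model, with any number of markers.*
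3. *Σ stably implies φ, relative to R and ρ.*
4. *Every two-marker (R,ρ)-model that satisfies Σ satisfies φ.*
5. *Every O ⊆ YZ that meets both Y and Z is separable.*

**Proof** By Lemma 4, condition 5 implies conditions 1 and 2.

Each of conditions 1 and 2 gives a finite λ with d(φ) ≤ λ d(Σ) in all (R,ρ)-models. For condition 1, this follows from Lemmas 1 and 3 by induction on the derivation. Such a bound implies conditions 3 and 4.

If condition 5 fails, Lemma 5(a) refutes condition 4. Lemma 5(b), with ε → 0, refutes condition 3. ∎

The exponents in Lemma 5(b) also show that an unstable implication loses at least a fixed power.

**Corollary 1** *If the conditions of Theorem 1 fail, then no bound $d(\varphi)\le\lambda\,d(\Sigma)^\alpha$ with α > n/(n+1) holds, even for (R,ρ)-models with all domains equal to {1,ζ}.* ∎

## 5 Logical Characterization

### 5.1 Six rules under positivity

When every variable is reliable, a path can be traversed one step at a time.

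**Theorem 2** *Let R = S and 0 < ρ < 1. The six rules of 𝔅 are sound and complete for stable implication between arbitrary CI statements. They are also sound and complete for exact implication over two-marker (S,ρ)-models.*

**Proof** By Theorem 1, it suffices to show that 𝔅 and 𝔄(S) derive the same statements.

To derive (𝒞) in 𝔄(S), take its premises I(YZ,W | X) and I(Y,Z | XW). The path X, XW gives I(Y,Z | X) by (𝒫). Then (ℰ) gives I(Y,ZW | X).

To derive (𝒫) in 𝔅, suppose that I(YZ,W | T) is available. Then (ℰ) and (𝒲) lead from I(Y,Z | T) to I(Y,Z | TW), while (𝒞) and (𝒟) lead in the opposite direction. So $I(Y,Z\mid T_L)$ can be carried back along the path to $T_0$. ∎

### 5.2 Perfect models

**Theorem 3** *Let 0 < ρ < 1. A set Γ of CI statements over S is the set of all statements satisfied by some (S,ρ)-model if and only if Γ is closed under 𝔅. The model can then be chosen strictly positive, with every domain equal to {1,ζ,ζ′}.*

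**Proof** Necessity follows from Theorem 2 and condition 2 of Theorem 1.

Conversely, let Γ be closed, and let $\varphi_1,\dots,\varphi_N$ be the statements outside Γ. If N = 0, a product distribution will do. Otherwise, Theorems 1 and 2 and Lemma 5(a) give, for each i, a strictly positive $(S,\rho^{1/N})$-model that satisfies Γ and violates $\varphi_i$. Each of these models has the single value 1 in every domain.

Take the independent product of these models. In each product domain, declare (1,…,1) to be the only value, and call it 1. All other tuples are zeros. This is a strictly positive (S,ρ)-model. Given the total event of any set, the factors remain independent, so their mutual informations add. Hence the product satisfies exactly Γ.

It remains to reduce the number of markers. Independently for each variable v, replace a zero u by ζ with probability $f_v(u)\in(0,1)$, and by ζ′ otherwise. Total events are unaffected, so all statements of Γ still hold. The inequality of Definition 1 is preserved by averaging, and the new model is strictly positive.

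Let $\varphi_i=I(Y,Z\mid X)$. Before the replacement, the difference

$$P(y,z\mid X=1)-P(y\mid X=1)\,P(z\mid X=1)$$

is nonzero for some (y,z). Let U be the set of variables on which (y,z) has zeros. After the replacement, consider the same difference at the event that is ζ on U and 1 on YZ − U. It is a polynomial in the numbers $f_v(u)$, and the original difference is one of its coefficients. So this polynomial is nonzero.

Choose the $f_v(u)$ outside the zero sets of these N polynomials. Then every $\varphi_i$ still fails. ∎

### 5.3 Saturated statements and S-3 logic

Let $\Sigma\models_R\varphi$ denote Link's implication, that is, exact implication over one-marker models in which the variables of R are zero-free.

For saturated statements, Link [1] proves that this relation is axiomatized by the saturated instances of (𝒯), (𝒮) and (𝒲), together with the rule

$$\frac{I(ZW,YUV\mid X)\qquad I(UZ,VW\mid XY)}{I(Z,UVWY\mid X)}\quad(Y\subseteq R). \tag{4}$$

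He also proves that it is equivalent to S-3 entailment, with the variables of R interpreted classically, when I(Y,Z | X) is translated as

$$\bigvee_{v\in X}\neg v\ \vee\ \bigwedge_{v\in Y}v\ \vee\ \bigwedge_{v\in Z}v .$$

**Corollary 2** *The relation $\vdash_R$ grows with R. It is sound for $\models_R$, and hence for classical implication. On saturated statements it coincides with $\models_R$, and hence with S-3 entailment.*

**Proof** Monotonicity is clear from the form of (𝒫). A model in which R is zero-free is an (R,ρ)-model, so soundness follows from Theorem 1.

For the last claim it remains to derive (4). Symmetry and decomposition give I(ZW,Y | X) and I(Z,W | XY). Since Y ⊆ R, rule (𝒫) gives I(Z,W | X). Exchange with the first premise of (4) gives its conclusion. ∎

Thus every inference of Link's calculus is stable. It also remains valid with several kinds of zeros, and when zero-free variables are merely reliable.

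## 6 Algorithmic Characterization

Let |Σ| ≥ 1 be the number of premises.

**Theorem 4** *The conditions of Theorem 1 can be decided in time $O(2^{|XR|}\,|\Sigma|\,n^2)$. Deciding them is PSPACE-complete, and remains so when R = S and when R = ∅.*

**Proof** *Upper bounds.* Start with O = YZ. If O misses Y or Z, do nothing. Otherwise search $G_O$ from X, and reject if no marked vertex is found. If one is found, split O as in Lemma 4 and recurse on both parts.

A rejection refutes condition 5. If there is no rejection, the proof of Lemma 4 yields a derivation, since it uses only the sets that were examined. Fewer than n graphs are searched. Each is built by testing every premise at each of at most $2^{|XR|}$ vertices. This gives the time bound.

For polynomial space, run through all sets O and test reachability in the implicitly given graph $G_O$ by Savitch's algorithm.

*Lower bound.* We use the following theorem of Hearn and Demaine [22]. Consider a graph of degree three whose edges have weight 1 or 2. An orientation is *legal* if every vertex has incoming weight at least 2. It is PSPACE-complete to decide whether one legal orientation can be turned into another by reversing one edge at a time, with all intermediate orientations legal.

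Let E be the edge set. Identify an orientation with the set of edges on which it differs from the initial one, and let F be the final orientation. Put S = E ∪ {s,y,z}, X = E ∪ {s} and φ = I(y,z | X). Let Σ contain

$$I(yz,E\mid s),\qquad I(yz,s\mid\emptyset),\qquad I(y,z\mid F).$$

For e ∈ E, let $N_e$ be the set of the at most four other edges that share an endpoint with e. Call $C\subseteq N_e$ *permissive* if, when exactly the edges of C are reversed within $N_e$, both endpoints of e have enough incoming weight under both orientations of e. For each e and each permissive C, add

$$I\big(\{y,z\}\cup(E-N_e-\{e\}),\ e\mid C\big).$$

Condition 5 concerns only O = {y,z}. Whatever R is, the vertices of $G_O$ are the subsets of X. The first premise connects all vertices that contain s. The second joins {s} to ∅, and this is the only edge between vertices with and without s. The third marks F, and no other vertex is marked.

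The premise for (e,C) applies exactly at the sets T ⊆ E with $T\cap N_e=C$. So, at a legal orientation, these premises provide exactly the legal reversals. Hence O is separable if and only if F can be reached from the initial orientation. ∎

## 7 Conclusion and Future Work

We have characterized the CI inferences that tolerate both missing data and approximate premises, over finite domains and for any observation bound 0 < ρ < 1. They are exactly the inferences that remain valid when two kinds of zeros are distinguished. They have a complete calculus and a decision procedure for every set of reliable variables. When all variables are reliable, six rules describe both these inferences and all realizable independence structures.

The restrictions matter. For R = S and ρ = 1, exact implication is the classical undecidable problem. With one marker, exact implication includes further inferences, such as that of Example 1. Theorem 1 shows that all of these are unstable, but it does not characterize them.

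The factor in (3) is independent of the domains but exponential in |XR|. We do not know whether this growth is necessary. It would also be useful to determine how many incomplete samples are needed to certify a conclusion from estimated defects of its premises.
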